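\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BC}{{\tt BoostConv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Column Rejection as Krylov Acceleration:\\ The Small Time Step Limit of Robust BoostConv}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust \BC{} is an Anderson-like accelerator that discards a new residual difference when it is nearly dependent on the stored ones. It is typically wrapped around a time integrator. We ask what it becomes, in exact arithmetic, when the time step $h$ tends to zero.

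For affine problems, a window $N\ge2$, and a fixed threshold, the test discards exactly every second difference, and the residuals at even steps tend to those of Orthomin($N$). This holds over any finite number of steps in which Orthomin does not break down. If the preconditioned Jacobian is symmetric and nonsingular, the limit is MINRES for almost every start. A window of two then reaches any prescribed tolerance for small enough $h$, however many modes are unstable. If this matrix is also positive definite, with condition number $\kappa$, every initial residual is reduced by a factor $\varepsilon$ in $O(\sqrt\kappa\log(8\kappa/\varepsilon))$ iterations, once $h$ is polynomially small in $\varepsilon/\kappa$. The same bound holds for nonlinear problems in a neighborhood of the solution that depends on $h$.

For a window of two, the test is essential. Without it, the limit stalls at a nonzero residual on every affine problem with definite symmetric part that GMRES does not solve in three steps.
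\end{abstract}

\section{Introduction}

The steady states of a discretized evolution equation $\dot x=-F(x)$ solve the nonlinear system
\begin{equation}\label{eq:F}
F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n.
\end{equation}
In large simulations they often have to be computed with an existing time integrator, which we model by
\begin{equation}\label{eq:base}
x_{k+1}=x_k+hBr_k,\qquad r_k=-F(x_k).
\end{equation}
Here $h>0$ is the time step and $B$ is a fixed matrix; $B=I$ gives the explicit Euler scheme. Near a solution $x_*$ with Jacobian $J_*$, the iteration is governed by the preconditioned Jacobian $A=J_*B$. Throughout, $A$ is nonsingular, a scalar factor is moved from $B$ to $h$ so that $\|A\|\le1$, and $h<1$. Iteration \eqref{eq:base} then needs at least of order $1/h$ steps per digit, and it is repelled by unstable steady states.

\BC{} \cite{CLGA} replaces $r_k$ in \eqref{eq:base} by a vector built from $N$ stored residual differences. Citro and Palitta \cite{CP} related it to Anderson acceleration \cite{Anderson} and, following \cite{BCRS}, added a test that rejects a new difference lying too close to the span of the stored ones. They proved local convergence of this \emph{robust} \BC{} under hypotheses that make \eqref{eq:base} convergent, with a factor no better than that of \eqref{eq:base}. In their analysis the test serves only to bound a condition number.

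More is known about Anderson acceleration without rejection. With full memory it is essentially GMRES on affine problems \cite{WN,PE}. With a sliding window, convergence and one-step gain estimates are given in \cite{TK,EPRX,PR21}. Garner, Lerman, and Zhang \cite{GLZ} proved that the convergence factor improves for symmetric contractions. Lerman and Zhang \cite{LZ} characterized the affine contractions for which it beats the contraction factor. These results do not give the square-root dependence on the condition number that Krylov methods enjoy. That dependence has been obtained by changing what is stored, as in truncated Gram--Schmidt acceleration \cite{AATGS}, nlTGCR \cite{nlTGCR}, and CROP \cite{CROP}. The last was identified with Orthomin by Wan and Mi\c{e}dlar \cite{WM}, and a related scheme that alternates trial and extrapolation steps by design appears in \cite{BG}. Pollock and Rebholz \cite{PR23} observed numerically that small damping factors align the stored columns and can interfere with convergence. Their filter always keeps the newest column, whereas the test of \cite{CP} can discard only the newest one.

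We ask what robust \BC{} does as the time step tends to zero. The base iteration freezes in this limit, but the accelerated one does not: the alignment of the columns and the rejection of the newest one together produce a Krylov method. For affine $F$, $N\ge2$, and a fixed threshold, we prove the following.
\begin{enumerate}
\item Over any finite number of steps in which Orthomin($N$) does not break down, acceptance and rejection alternate for small $h$, and two iterations tend to one step of Orthomin($N$) (Theorem~\ref{thm:limit}).
\item For symmetric $A$ and almost every start, the limit is MINRES, whatever the number of negative eigenvalues (Corollary~\ref{cor:minres}).
\item For symmetric positive definite $A$ with condition number $\kappa$, a time step polynomially small in $\varepsilon/\kappa$ suffices to reduce every initial residual by the factor $\varepsilon$ within $2\lceil\sqrt\kappa\ln(8\kappa/\varepsilon)\rceil+2$ iterations, in any dimension (Theorem~\ref{thm:sqrt}).
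\item For $N=2$, removing the test makes the limit stall at a nonzero residual, if $A+A^T$ is definite and GMRES needs at least four steps (Theorem~\ref{thm:stall}).
\end{enumerate}
The second and third statements have local nonlinear versions (Corollary~\ref{cor:nonlinear}). We know of no earlier square-root bound for a sliding window of unmodified residual differences with a constant mixing parameter. The results concern the algorithm of \cite{CP} as published; we do not claim that it outperforms the methods designed to have short recurrences.

Section~\ref{sec:background} recalls Orthomin and robust \BC. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:examples} works out three examples, and section~\ref{sec:conclusions} concludes.

\section{Background material}\label{sec:background}

Unless stated otherwise, norms and inner products are Euclidean. Terms with a negative index are omitted. We use two elementary facts about angles. If $\|e\|<\|y\|$, the angle between $y$ and $y+e$ is acute and
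\begin{equation}\label{eq:angle}
\sin\angle(y,y+e)\le\|e\|/\|y\|.
\end{equation}
For unit vectors $q,u$, we have $\|qq^T-uu^T\|=\sin\angle(q,u)$.

\subsection{Orthomin}

The residuals $\hat z_j$ of Orthomin($N$), or truncated GCR \cite{EES}, are defined by $\hat z_0=r_0$ and
\begin{equation}\label{eq:orthomin}
\hat g_j=(I-\hat\Pi_j)A\hat z_j,\qquad
\hat z_{j+1}=(I-\hat\Pi_{j+1})\hat z_j=\hat z_j-\frac{\ip{A\hat z_j}{\hat z_j}}{\|\hat g_j\|^2}\,\hat g_j,
\end{equation}
where $\hat\Pi_j$ is the orthogonal projector onto $\spn\{\hat g_i:j-N\le i<j\}$. We say that the method \emph{breaks down} at step $j$ if $\ip{A\hat z_j}{\hat z_j}=0$. Otherwise $\hat g_j\neq0$, because $\ip{\hat g_j}{\hat z_j}=\ip{A\hat z_j}{\hat z_j}$.

We need one classical fact; see \cite[section 2.3]{GreenbaumBook} and \cite[sections 6.8--6.9]{Saad}. If $A$ is symmetric, $N\ge1$, and no breakdown occurs before step $j$, then $\hat z_j$ is the MINRES residual. That is, it is the shortest vector $p(A)r_0$ with $\deg p\le j$ and $p(0)=1$.

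\subsection{Robust BoostConv}

Fix a window $N$ and a threshold $\tau\in(0,1)$. Algorithm 1 of \cite{CP}, with $hB$ as its operator, computes
\begin{equation}\label{eq:boost}
x_{k+1}=x_k+hB\xi_k,\qquad \xi_k=r_k+W_kV_k^\dagger r_k,
\end{equation}
starting from empty matrices $V_0,W_0$. For $k\ge1$ let $v_k=r_{k-1}-r_k$. Let $\widetilde V_{k-1},\widetilde W_{k-1}$ be $V_{k-1},W_{k-1}$, with the oldest column removed if they have $N$ columns. If
\begin{equation}\label{eq:test}
\dist(v_k,\Range\widetilde V_{k-1})\le\tau\|v_k\|,
\end{equation}
then $v_k$ is \emph{rejected}, and $V_k=V_{k-1}$, $W_k=W_{k-1}$. Otherwise it is \emph{accepted}, and
\[
V_k=[\widetilde V_{k-1},v_k],\qquad W_k=[\widetilde W_{k-1},\xi_{k-1}-v_k].
\]
The iteration stops if $r_k=0$, and we assume $r_0\ne0$. \emph{Plain} \BC{} accepts every column. For $B=I$ it is windowed Anderson acceleration with damping factor $h$.

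Let $F$ be affine, put $M=I-hA$, and let $P_k$ be the orthogonal projector onto $\Range V_k$. Then $v_k=hA\xi_{k-1}$, so $hAW_k=MV_k$. For both variants, \eqref{eq:boost} therefore gives
\begin{equation}\label{eq:res}
r_{k+1}=Ms_k,\qquad s_k:=(I-P_k)r_k.
\end{equation}

\section{Robust BoostConv as a Krylov method}\label{sec:main}

Except in section~\ref{sec:nonlinear}, $F$ is affine. For $z\neq0$ put
\[
\mu(z)=\frac{|\ip{Az}{z}|}{\|Az\|\,\|z\|},\qquad \mu_A=\min_{z\ne0}\mu(z).
\]
Thus $\mu_A>0$ exactly when $A+A^T$ is positive or negative definite.

\subsection{The small time step limit}

The mechanism is a cycle of two iterations. The first takes a step of size $O(h)$ in a new direction, and the resulting column is accepted. The second takes a long step in almost the same direction, so its column is rejected. The rejection restores the situation from which the cycle began.

\begin{lemma}\label{lem:cycle}
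Let $N\ge2$ and $h^2+\tau^2<1$. Suppose that $r_k=Mz$, where $z\ne0$, $P_kz=0$, and $12h\le\tau\mu(z)$. Then $g=(I-P_k)Az$ is nonzero, the column $v_{k+1}=hMg$ is accepted, and $v_{k+2}$ is rejected. Equality does not hold in either test. Moreover,
\[
r_{k+2}=Mz',\qquad z'=(I-P_{k+1})Mz,\qquad P_{k+2}z'=0.
\]
With $u=g/\|g\|$ and $d=\ip uz$, we have $\|g\|d=\ip{Az}{z}$ and
\begin{equation}\label{eq:cycle}
\|z'-(z-du)\|\le2h\|z\|,\qquad \|z'\|^2\le\bigl(1-\mu(z)^2/2\bigr)\|z\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Take $\|z\|=1$ and write $\mu=\mu(z)$. Since $P_kz=0$, we have $\ip gz=\ip{Az}z\neq0$. Since $\|g\|\le\|Az\|\le1$, it follows that
\[
|d|\ge\mu\ge12h,\qquad |\ip{Az}z|\le|d|.
\]
By \eqref{eq:res}, $s_k=z-hg$. Hence $r_{k+1}=M(z-hg)$ and $v_{k+1}=hMg$.

Let $\widetilde P$ be the orthogonal projector onto $\Range\widetilde V_k$, so that $\widetilde Pu=\widetilde Pz=0$. By \eqref{eq:angle},
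\[
\|(I-\widetilde P)Mu\|\ge\ip{Mu}u\ge\sqrt{1-h^2}\,\|Mu\|>\tau\|Mu\|.
\]
So $v_{k+1}$ is accepted, and $P_{k+1}=\widetilde P+qq^T$, where $q$ is the unit vector along $u-h(I-\widetilde P)Au$. Again by \eqref{eq:angle}, $\|qq^T-uu^T\|\le h$. As $Mg\in\Range V_{k+1}$,
\[
s_{k+1}=(I-P_{k+1})Mz=z'=z-qq^Tz-h(I-P_{k+1})Az.
\]
This gives $r_{k+2}=Mz'$ and the first bound in \eqref{eq:cycle}. For the second, note that $\|Mz\|^2\le1+2h|d|+h^2$ and $|\ip q{Mz}|\ge|d|-2h$. Therefore
\[
\|z'\|^2\le\|Mz\|^2-\ip q{Mz}^2\le1-d^2+6h|d|\le1-d^2/2\le1-\mu^2/2.
\]

Finally, put $e=z'-(z-du)$. Then
\[
v_{k+2}=M(z-hg-z')=(d-h\|g\|)Mu-Me.
\]
The ratio of the norm of the second term to that of the first is at most
\[
\frac{1+h}{1-h}\cdot\frac{2h}{\mu-h}<\frac{3h}\mu<\tau.
\]
So $v_{k+2}\ne0$, and by \eqref{eq:angle} its distance from the line through $v_{k+1}$ is less than $\tau\|v_{k+2}\|$. Since $N\ge2$, the vector $v_{k+1}$ is a column of $\widetilde V_{k+1}$. Hence $v_{k+2}$ is rejected and $P_{k+2}=P_{k+1}$.
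\end{proof}

At $k=0$ the history is empty, so we may take $z=M^{-1}r_0$. For as long as Lemma~\ref{lem:cycle} applies, we then have $r_{2j}=Mz_j$, where
\begin{equation}\label{eq:zrec}
z_0=M^{-1}r_0,\qquad g_j=(I-\Pi_j)Az_j,\qquad z_{j+1}=(I-\Pi_{j+1})Mz_j,
\end{equation}
and $\Pi_j$ is the orthogonal projector onto $\spn\{Mg_i:j-N\le i<j\}$.

\begin{theorem}\label{thm:limit}
Apply robust \BC{} with $N\ge2$ and $\tau\in(0,1)$ to an affine problem.
\begin{enumerate}
\item[(a)] Suppose that Orthomin($N$), started from $r_0$, does not break down at steps $0,\dots,K-1$. For all sufficiently small $h$, the columns $v_1,v_3,\dots,v_{2K-1}$ are accepted and $v_2,v_4,\dots,v_{2K}$ are rejected. Moreover,
\[
r_{2j}=\hat z_j+O(h)\quad\text{as }h\to0,\qquad 0\le j\le K.
\]
\item[(b)] If $12h\le\tau\mu_A$ and $h^2+\tau^2<1$, then for every $r_0$ the alternation and \eqref{eq:zrec} hold throughout the run, and
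\[
\|r_{2j}\|\le\frac{1+h}{1-h}\bigl(1-\mu_A^2/2\bigr)^{j/2}\|r_0\|,\qquad \|r_{2j+1}\|\le(1+h)\|r_{2j}\|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) At $h=0$, the recurrence \eqref{eq:zrec} is \eqref{eq:orthomin}. The vectors that define each $\hat\Pi_j$, $j\le K$, are nonzero and mutually orthogonal. By induction, $\Pi_j$ and $z_j$ are smooth functions of $h$ near $0$ for $j\le K$. Thus $z_j=\hat z_j+O(h)$, and $\mu(z_j)\to\mu(\hat z_j)>0$ for $j<K$. For small $h$, Lemma~\ref{lem:cycle} therefore applies $K$ times.

(b) Lemma~\ref{lem:cycle} applies whenever $z_j\ne0$. The bounds follow from \eqref{eq:cycle} and \eqref{eq:res}.
\end{proof}

\begin{remark}\label{rem:stagnation}
Breakdown has to be excluded. If $\ip{Ar_0}{r_0}=0$, then $s_1=r_0$ and $r_2=r_1$. Every later column is zero and is rejected, so $r_k=Mr_0$ for all $k\ge1$. This is the stagnation known for full-memory Anderson acceleration \cite{WN,PE}. In particular, convergence from every start is impossible if $\mu_A=0$.
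\end{remark}

For symmetric $A$, each negative eigenvalue is an unstable mode of \eqref{eq:base}. One might expect to need a stored column for each of them. The next result shows that two columns suffice to reach any prescribed tolerance.

\begin{corollary}\label{cor:minres}
Let $A$ be symmetric with $\nu$ distinct eigenvalues, and fix $N\ge2$ and $\tau\in(0,1)$. For every $r_0$ outside the zero set of a nonzero polynomial, Theorem~\ref{thm:limit}(a) holds with $K=\nu$, and $\hat z_j$ is the $j$th MINRES residual. In particular, $r_{2\nu}=O(h)$ as $h\to0$.
\end{corollary}

\begin{proof}
For $j<\nu$ let $H_j=(\ip{A^{1+a+b}r_0}{r_0})_{a,b=0}^j$. Then $\det H_j$ is a polynomial in $r_0$. If $r_0$ is a sum of $j+1$ unit eigenvectors with distinct eigenvalues, it equals the product of these eigenvalues times a squared Vandermonde determinant. So the polynomial is not zero.

Take $r_0$ with $\prod_{j<\nu}\det H_j\ne0$, and suppose that the first breakdown occurs at a step $j<\nu$. By \eqref{eq:orthomin}, $\hat z_j=p(A)r_0$ with $p$ of exact degree $j$. Minimality of $\hat z_j$ gives $\ip{A^{1+a}r_0}{\hat z_j}=0$ for $0\le a<j$. The breakdown condition $\ip{Ap(A)r_0}{\hat z_j}=0$ extends this to $a=j$. Hence $H_j$ annihilates the coefficient vector of $p$, a contradiction.
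\end{proof}

\subsection{Convergence properties}

Corollary~\ref{cor:minres} does not say how small $h$ must be, and a step-by-step comparison with MINRES would lose a factor at every step. We avoid this comparison and treat \eqref{eq:zrec} as a perturbed Lanczos process, as is done for rounding errors by Paige \cite{Paige} and Greenbaum \cite{Greenbaum}. The following lemma is a form of Paige's bound on Ritz values. We include a proof because our perturbations are not rounding errors.

\begin{lemma}\label{lem:paige}
Let $H$ be self-adjoint for an inner product $(\cdot,\cdot)$, with spectrum in $[\lambda_-,\lambda_+]$, and let $\eta>0$. In the associated norm, let $y_0,\dots,y_m$ be unit vectors such that, for $0\le j<m$,
\[
Hy_j=\beta_{j-1}y_{j-1}+\alpha_jy_j+\beta_jy_{j+1}+f_j,\qquad \|f_j\|\le\eta,\qquad |\beta_j(y_j,y_{j+1})|\le\eta.
\]
Let $T$ be the symmetric tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{m-1}$ and off-diagonal $\beta_0,\dots,\beta_{m-2}$. Then the spectrum of $T$ lies in $[\lambda_--\delta,\lambda_++\delta]$, where $\delta=64m^3\eta$.
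\end{lemma}

\begin{proof}
The form of the hypotheses is preserved when $H$ is shifted or negated. It therefore suffices to show that the pivots $\pi_j$ of $T$ are positive when $H\succeq\delta I$. Start from $\pi_0=\alpha_0$, $p_0=y_0$, $\phi_0=f_0$, $n_0=1$, $w_0=0$. As long as $\pi_j>0$, put $\ell_j=-\beta_j/\pi_j$ and
\begin{gather*}
\pi_{j+1}=\alpha_{j+1}+\ell_j\beta_j,\qquad p_{j+1}=y_{j+1}+\ell_jp_j,\qquad \phi_{j+1}=f_{j+1}+\ell_j\phi_j,\\
n_{j+1}=1+\ell_j^2n_j,\qquad w_{j+1}=\ell_j(p_j,y_{j+1}).
\end{gather*}
The vectors $p_j$ and $\phi_j$ are combinations of the $y_i$ and of the $f_i$, with coefficients whose squares sum to $n_j$. Induction and the Cauchy--Schwarz inequality give
\[
Hp_j=\pi_jy_j+\beta_jy_{j+1}+\phi_j,\qquad \|p_j\|\le\sqrt{mn_j},\qquad \|\phi_j\|\le\eta\sqrt{mn_j}.
\]
Let $X_j=\pi_jw_j+\beta_j(p_j,y_{j+1})$. Since $(p_j,y_j)=1+w_j$, direct substitution gives
\begin{align}
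(Hp_j,p_j)&=\pi_j+X_j+(\phi_j,p_j),\label{eq:pivot}\\
X_j&=\beta_j(y_j,y_{j+1})+\ell_{j-1}(p_{j-1},Hp_j-\phi_j),\notag\\
(Hp_{j-1},p_j)&=\pi_{j-1}(y_{j-1},y_j)+\ell_{j-1}X_{j-1}+(\phi_{j-1},p_j).\notag
\end{align}
We insert the third identity into the second, and use $\ell_{j-1}\pi_{j-1}=-\beta_{j-1}$ and $\ell_{j-1}^2n_{j-1}\le n_j$. This yields
\[
|X_j|\le\ell_{j-1}^2|X_{j-1}|+2\eta+2m\eta n_j.
\]
So $|X_j|/n_j$ grows by at most $4m\eta$ per step. As $|X_0|\le\eta$, we obtain $|X_j|\le4m^2\eta n_j$.

Now suppose that $\pi_i>0$ for $i<j$ and $|w_i|\le i/(4m)$ for $i\le j$. From $\|p_i\|^2=1+2w_i+\ell_{i-1}^2\|p_{i-1}\|^2$ we get $\|p_j\|^2\ge n_j/2$. Then \eqref{eq:pivot} gives
\[
\pi_j\ge(\delta/2-5m^2\eta)n_j\ge\delta n_j/4>0,\qquad |w_{j+1}-w_j|=\frac{|X_j|}{\pi_j}\le\frac1{4m}.
\]
This completes the induction.
\end{proof}

We come to the main quantitative result. It says that a polynomially small time step already gives the complexity of the conjugate gradient method, up to a constant and the argument of the logarithm. Lemma~\ref{lem:paige} does not apply directly, because \eqref{eq:zrec} orthogonalizes against $N$ vectors. The extra coefficients vanish at $h=0$, but for $h>0$ they feed errors back into the recurrence. The key point is that this feedback is quadratic.

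\begin{theorem}\label{thm:sqrt}
For every $N\ge2$ there is a constant $C=C(N)$ with the following property. Let $F$ be affine, and let $A$ be symmetric with spectrum in $[1/\kappa,1]$. Let $\varepsilon,\tau\in(0,1)$, put $\Theta=8\kappa/\varepsilon$, and assume
\begin{equation}\label{eq:hsmall}
h\le\min\{\tau,1-\tau\}\,\Theta^{-C}.
\end{equation}
Then, for every $r_0$, robust \BC{} reaches $\|r_k\|<\varepsilon\|r_0\|$ at some $k\le2\lceil\sqrt\kappa\ln\Theta\rceil+2$.
\end{theorem}

\begin{proof}
Since $\mu_A\ge1/\kappa$, Theorem~\ref{thm:limit}(b) applies if $C\ge2$. Put $K=\lceil\sqrt\kappa\ln\Theta\rceil$ and normalize $\|z_0\|=1$. Suppose that the conclusion fails. Then
\[
\varepsilon/2\le\|z_j\|\le1,\qquad 0\le j\le K+1.
\]
We write $\cO(t)$ for a quantity of norm at most $\Theta^ct$, where $c$ depends only on $N$ and not on $C$. A number is \emph{moderate} if both it and its reciprocal are $\cO(1)$. Note that $K=\cO(1)$. Define
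\begin{gather*}
\gamma_j=\|g_j\|,\qquad u_j=g_j/\gamma_j,\qquad d_j=\ip{u_j}{z_j},\\
b_{ij}=\ip{u_i}{Az_j},\qquad \Gamma_{ij}=\ip{Az_i}{z_j},\qquad a_j=\Gamma_{jj}.
\end{gather*}
We have $\gamma_jd_j=a_j\in[\varepsilon^2/(4\kappa),1]$ and $\gamma_j,d_j\le1$. So $a_j$, $\gamma_j$, and $d_j$ are positive and moderate.

\emph{Step 1: local relations.} By \eqref{eq:cycle},
\begin{equation}\label{eq:L1}
z_{j+1}=z_j-d_ju_j+\cO(h).
\end{equation}
Both $u_j$ and $z_j$ are orthogonal to $Mu_i$ for $0<j-i\le N$. For these indices, $\ip{u_i}{u_j}$ and $\ip{u_i}{z_j}$ are therefore $\cO(h)$. One application of \eqref{eq:L1} extends the second estimate:
\begin{equation}\label{eq:L2}
\ip{u_i}{z_j}=\cO(h),\qquad 0<j-i\le N+1.
\end{equation}
The vectors $Mu_i$ that define $\Pi_j$ are orthonormal up to $\cO(h)$. Hence $\Pi_j=\sum_{i=j-N}^{j-1}u_iu_i^T+\cO(h)$, and
\begin{equation}\label{eq:L3}
Az_j=\gamma_ju_j+\sum_{i=j-N}^{j-1}b_{ij}u_i+\cO(h).
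\end{equation}
Relations \eqref{eq:L1}--\eqref{eq:L3} and the symmetry of $A$ imply
\begin{equation}\label{eq:L4}
\Gamma_{j,j+1}=\cO(h),\qquad d_ib_{ij}=\Gamma_{ij}-\Gamma_{i+1,j}+\cO(h).
\end{equation}
In particular, $b_{j-1,j}=-a_j/d_{j-1}+\cO(h)$.

\emph{Step 2: the extra coefficients stay small.} Put $\eta=h^{2/3}$. We claim that, for $j\le K$,
\begin{equation}\label{eq:claim}
|b_{ij}|\le\eta,\qquad j-N\le i\le j-2.
\end{equation}
For any $j$ satisfying \eqref{eq:claim}, relation \eqref{eq:L3} becomes
\begin{equation}\label{eq:two}
Az_j=\gamma_ju_j-(a_j/d_{j-1})u_{j-1}+\cO(\eta).
\end{equation}
Eliminating $u_j$ and $u_{j-1}$ by \eqref{eq:L1}, and setting $y_j=z_j/\sqrt{a_j}$, we get
\begin{equation}\label{eq:three}
Ay_j=\beta_{j-1}y_{j-1}+\alpha_jy_j+\beta_jy_{j+1}+\cO(\eta),
\end{equation}
with the moderate coefficients
\begin{equation}\label{eq:coef}
\alpha_j=\frac{a_j}{d_j^2}+\frac{a_j}{d_{j-1}^2},\qquad \beta_j=-\frac{\sqrt{a_ja_{j+1}}}{d_j^2}.
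\end{equation}

The claim is empty for $j\le1$. Assume it for all $j<m$, where $2\le m\le K$. We first show that
\begin{equation}\label{eq:omega}
\omega_{ij}:=\ip{Ay_i}{y_j}=\cO(\eta),\qquad 0<j-i\le2N,\quad j\le m.
\end{equation}
For $j-i=1$ this follows from \eqref{eq:L4}. Suppose that it holds at distances $1,\dots,l$, and let $j=i+l<m$. Expanding $\ip{Ay_i}{Ay_j}$ by \eqref{eq:three} in each argument, as in \cite{Simon}, gives
\[
\beta_j\omega_{i,j+1}-\beta_{i-1}\omega_{i-1,j}
=(\alpha_i-\alpha_j)\omega_{ij}+\beta_i\omega_{i+1,j}-\beta_{j-1}\omega_{i,j-1}+\cO(\eta).
\]
The right-hand side is $\cO(\eta)$; for $l=1$ its second and third terms cancel, since $\omega_{ii}=\omega_{jj}=1$. Multiply by $\beta_i\cdots\beta_{j-1}$ and put $\Omega_i=\beta_i\cdots\beta_{i+l}\,\omega_{i,i+l+1}$, with $\Omega_{-1}=0$. We obtain $\Omega_i-\Omega_{i-1}=\cO(\eta)$. Summing at most $K$ such terms proves the estimate at distance $l+1$. Fewer than $2N$ repetitions prove \eqref{eq:omega}.

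Next take the inner product of \eqref{eq:two} with $z_m$. For $0<m-j\le2N$, \eqref{eq:omega} gives
\[
(a_j/d_{j-1})\ip{u_{j-1}}{z_m}=\gamma_j\ip{u_j}{z_m}+\cO(\eta).
\]
Starting from \eqref{eq:L2} and descending fewer than $2N$ times, we find that $\ip{u_l}{z_m}=\cO(\eta)$ for $0<m-l\le2N$.

Now let $m-N\le i<m$, and take the inner product of \eqref{eq:L3}, written for the index $i$, with $z_m$. The terms in $u_i$ and $u_{i-1}$ are $\cO(h)$ by \eqref{eq:L2}. Thus
\[
\Gamma_{im}=\sum_{l=i-N}^{i-2}b_{li}\ip{u_l}{z_m}+\cO(h)=\cO(\eta^2+h)=\cO(h).
\]
By \eqref{eq:L4}, $|b_{im}|\le\Theta^ch$ for $m-N\le i\le m-2$. The exponent $c$ depends only on $N$, because earlier stages of the induction were used only through the fixed bound \eqref{eq:claim}. If $C\ge3c$, then $\Theta^ch\le\eta$. This proves the claim, and hence \eqref{eq:three}, for all $j\le K$.

\emph{Step 3: the Chebyshev bound.} Apply Lemma~\ref{lem:paige} with $H=A$, the inner product $\ip{A\,\cdot}{\cdot}$, and the unit vectors $y_0,\dots,y_{K+1}$. By \eqref{eq:L4} and \eqref{eq:three}, its hypotheses hold with error $\cO(\eta)$. For large enough $C$, the resulting $\delta$ is at most $1/(3\kappa)$. The matrix $T$ of order $K+1$ with entries \eqref{eq:coef} then has its spectrum in $[2/(3\kappa),4/3]$. The Chebyshev polynomial $p$ of degree $K$ for this interval, scaled so that $p(0)=1$, satisfies
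\[
\|p(T)\|\le2\left(\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}\right)^K\le2e^{-\sqrt2K/\sqrt\kappa}\le2\Theta^{-\sqrt2}.
\]
Let $\zeta=(a_j^{-1/2})_{j=0}^K$ and $e_0=(1,0,\dots,0)^T$. By \eqref{eq:coef}, $(T\zeta)_j=0$ for $j<K$. Since $T$ is tridiagonal, $\ip{T^ie_0}\zeta=\ip{T^{i-1}e_0}{T\zeta}=0$ for $1\le i\le K$. Also, $K+1\le\sqrt\kappa(2+\ln\Theta)\le\kappa\Theta^{4/5}$, because $\Theta\ge8$. Consequently,
\[
1\le\zeta_0=\ip{p(T)e_0}\zeta\le2\Theta^{-\sqrt2}\cdot\frac{2\sqrt{\kappa(K+1)}}\varepsilon\le\frac12\Theta^{7/5-\sqrt2}<1,
\]
which is a contradiction.
\end{proof}

We have not tried to optimize $C$. Apart from the upper bound \eqref{eq:hsmall}, no parameter has to be tuned to the spectrum, and the iteration bound does not deteriorate when $h$ is decreased further. Any solver of the form \eqref{eq:base} can be brought into this regime by passing it a small multiple of $\xi_k$.

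\subsection{Nonlinear problems}\label{sec:nonlinear}

The decisions in Lemma~\ref{lem:cycle} are strict, so they survive small perturbations of $F$.

\begin{corollary}\label{cor:nonlinear}
Let $F$ be differentiable at a zero $x_*$, let $A=J_*B$ be symmetric, and fix $N\ge2$ and $\varepsilon,\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] For almost every unit vector $e$ the following holds. Let $j$ be the first step at which MINRES for $A$, with initial residual $-J_*e$, has relative residual below $\varepsilon$. For each sufficiently small $h$, and then each sufficiently small $\sigma>0$, robust \BC{} started from $x_*+\sigma e$ reaches $\|r_k\|<\varepsilon\|r_0\|$ at some $k\le2j$.
\item[(b)] If $A$ has its spectrum in $[1/\kappa,1]$ and $h$ satisfies \eqref{eq:hsmall}, the conclusion of Theorem~\ref{thm:sqrt} holds for all $x_0\ne x_*$ in a neighborhood of $x_*$ that depends on $h$.
\item[(c)] In (b), take $\varepsilon=1/(2\kappa)$, and restart with an empty history whenever the residual norm falls below $\varepsilon$ times its value at the last start. Then the iterates converge locally to $x_*$, with root convergence factor at most $\exp(-1/(14\sqrt\kappa))$.
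\end{enumerate}
\end{corollary}

\begin{proof}
Fix $h$, and consider starting points $x_*+\sigma_ie_i$, with $\sigma_i\to0$ and unit vectors $e_i\to e$. The algorithm commutes with the rescaling $F_i(y)=F(x_*+\sigma_iy)/\sigma_i$, and $F_i(y)\to J_*y$ uniformly on bounded sets. Take any finite part of the run for $y\mapsto J_*y$, started from $e$, that is covered by Lemma~\ref{lem:cycle}. Its tests are strict and its matrices $V_k$ have full column rank. By induction on $k$, the rescaled nonlinear runs make the same decisions for large $i$, and their iterates and residuals converge to those of the affine run.

With Corollary~\ref{cor:minres}, this proves (a). If (b) failed along a sequence of starting points tending to $x_*$, a subsequence with convergent directions would contradict Theorem~\ref{thm:sqrt}. The same argument gives a constant $c$ such that, for $x_0$ near $x_*$, the iterates stay within distance $c\|x_0-x_*\|$ of $x_*$ until the tolerance is reached.

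For (c), choose a small ball about $x_*$ on which these statements hold and $\|F(x)\|$ is comparable to $\|x-x_*\|$. For small $\rho$, each stage between restarts maps the part of this ball where $\|F(x)\|\le\rho$ into itself. A stage divides the residual norm by more than $2\kappa$, and its length is at most $2\sqrt\kappa\ln(16\kappa^2)+4\le14\sqrt\kappa\ln(2\kappa)$.
\end{proof}

\subsection{The role of the rejection test}

The rejected columns carry valid secant information, so one might expect that keeping them does no harm. For $N=2$, keeping them destroys every convergence bound that is uniform in $h$.

\begin{theorem}\label{thm:stall}
Let $F$ be affine, let $A+A^T$ be definite, and let $r_0,Ar_0,A^2r_0,A^3r_0$ be linearly independent. There is $c>0$ such that plain \BC{} with $N=2$ satisfies
\[
\lim_{h\to0}\|r_k\|\ge c\qquad\text{for every }k.
\]
Hence the number of iterations needed to reach a fixed tolerance below $c$ tends to infinity as $h\to0$. The same holds for robust \BC{} with $N=2$ and a threshold $\tau=\tau(h)=o(h)$.
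\end{theorem}

\begin{proof}
By \eqref{eq:res}, for $k\ge1$,
\begin{equation}\label{eq:w}
v_{k+1}=M(s_{k-1}-s_k),\qquad s_{k-1}-s_k=P_ks_{k-1}+h(I-P_k)As_{k-1}.
\end{equation}
For $k\ge2$ we have $V_k=[v_{k-1},v_k]$. Since $\ip{s_{k-1}}{r_{k-1}}=\|s_{k-1}\|^2$,
\begin{equation}\label{eq:dual}
\ip{s_{k-1}}{v_{k-1}}=0,\qquad \ip{s_{k-1}}{v_k}=h\ip{As_{k-1}}{s_{k-1}}.
\end{equation}
Write $p^*=p/\|p\|^2$, and let $\chi_1=0$ and $\chi_j=1$ for $j\ge2$. We prove by induction on $j\ge1$ that there are nonzero, mutually orthogonal vectors $p_{j-1},p_j,y_j$ such that, as $h\to0$,
\begin{equation}\label{eq:Hj}
s_{2j}\to y_j,\qquad v_{2j+1}\to p_j,\qquad \spn\{v_{2j}\}\to\spn\{p_{j-1}^*+\chi_jp_j^*\}.
\end{equation}

Since $v_1=hAr_0$, the vector $p_0=s_0-s_1$ is a nonzero multiple of $Ar_0$. Hence $\Range V_2=\spn\{Ar_0,A^2r_0\}$, and $s_1,s_2$ are the first two GMRES residuals. They are nonzero and independent of $h$. Put $p_1=s_1-s_2$ and $y_1=s_2$. Then $p_0,p_1,y_1$ are mutually orthogonal. Also $p_1\ne0$, because $As_1\in\Range V_2$ is orthogonal to $s_2$ but not to $s_1$. This proves \eqref{eq:Hj} for $j=1$.

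Assume \eqref{eq:Hj}. Put $a=\ip{Ay_j}{y_j}\ne0$, and let $\Pi$ be the orthogonal projector onto $\spn\{p_{j-1},p_j\}$. Then $P_{2j+1}\to\Pi$. By \eqref{eq:dual}, $P_{2j+1}s_{2j}/h$ tends to the vector of this plane that is orthogonal to $p_{j-1}^*+\chi_jp_j^*$ and has inner product $a$ with $p_j$. That vector is $a(p_j^*-\chi_jp_{j-1}/\|p_j\|^2)$. So \eqref{eq:w} gives
\[
s_{2j+1}\to y_j,\qquad \frac{v_{2j+2}}h\to a(p_j^*+f),\qquad f:=\frac{(I-\Pi)Ay_j}a-\chi_j\frac{p_{j-1}}{\|p_j\|^2}.
\]
Here $f\perp p_j$ and $\ip f{y_j}=1$. Consequently $\Range V_{2j+2}\to\spn\{p_j,f\}$, and \eqref{eq:Hj} holds for $j+1$ with
\[
p_{j+1}=f^*,\qquad y_{j+1}=y_j-p_{j+1}.
\]
The vectors $p_j,p_{j+1},y_{j+1}$ are mutually orthogonal. It remains to check that $y_{j+1}\neq0$.

The vector $y_2$ is the third GMRES residual. It lies in $r_0+\spn\{Ar_0,A^2r_0,A^3r_0\}$, so it is nonzero by hypothesis. For $j\ge2$, put $t_i=\|y_i\|^2/\|p_i\|^2$. The two terms of $f$ are orthogonal, and the first has inner product $1$ with $y_j$. Thus
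\[
\frac1{\|p_{j+1}\|^2}=\|f\|^2\ge\frac1{\|y_j\|^2}+\frac{\|p_{j-1}\|^2}{\|p_j\|^4}.
\]
Multiplying by $\|y_j\|^2$ and using $\|y_{i-1}\|^2=\|y_i\|^2+\|p_i\|^2$, we obtain
\[
t_{j+1}\ge t_j(t_j+1)/t_{j-1}>0.
\]
This completes the induction.

In terms of $\rho_j=t_{j+1}/t_j$, the last inequality reads
\begin{equation}\label{eq:rho}
\rho_j\ge\rho_{j-1}+1/t_{j-1},\qquad j\ge2.
\end{equation}
If all $\rho_j$ were at most $1$, then $t_j\le t_1$, and \eqref{eq:rho} would force $\rho_j\to\infty$. So the increasing sequence $\rho_j$ eventually exceeds $1$, and $\sum_j1/t_j<\infty$. Therefore
\begin{equation}\label{eq:floor}
\|y_j\|^2=\|y_1\|^2\prod_{i=2}^j(1+1/t_i)^{-1}
\end{equation}
decreases to a positive limit $c^2$. Since $r_{k+1}=Ms_k$ and $\|s_0\|\ge\|s_1\|\ge\|y_1\|$, this proves the assertion for plain \BC.

Finally, $v_2$ is parallel to $Ar_0-hA^2r_0$, so its angle with $v_1$ is of exact order $h$. For each $k\ge3$, the lines through $v_{k-1}$ and $v_k$ have distinct limits, by \eqref{eq:Hj}. If $\tau=o(h)$, then for small $h$ no column is rejected within any fixed number of steps, and the two variants agree there.
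\end{proof}

For $N=2$, Theorems~\ref{thm:limit}(b) and \ref{thm:stall} locate the transition at thresholds of order $h$. On the problems of Theorem~\ref{thm:stall}, the iteration count for a small fixed tolerance stays bounded as $h\to0$ if $12h/\mu_A\le\tau\le1/2$. It is unbounded if $\tau=o(h)$.

\section{Examples}\label{sec:examples}

The following examples are worked out analytically. Our positive results require $h<\tau$, so they call for a threshold such as $\tau=1/2$. We do not claim that they explain the experiments in \cite{CP}, where $\tau=10^{-10}$.

\subsection{A linear problem}

Let $A=\frac14\operatorname{diag}(1,2,3,4)$, $r_0=(1,1,1,1)^T$, and $N=2$. The MINRES residuals at steps $1$ to $4$ are
\[
\tfrac13(2,1,0,-1)^T,\qquad \tfrac1{31}(9,-3,-5,3)^T,\qquad \tfrac1{69}(4,-6,4,-1)^T,\qquad 0.
\]
By Theorem~\ref{thm:limit}(a), robust \BC{} with a fixed threshold has $r_8=O(h)$.

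For the plain variant, $\|y_2\|^2=1/69$, $t_1=6/25$, and $t_2=31/245$. By \eqref{eq:rho}, $t_3>0.59$ and $t_j>7\cdot12^{j-4}$ for $j\ge4$. Hence $\prod_{j\ge3}(1+1/t_j)<3.2$, and \eqref{eq:floor} gives
\[
\lim_{h\to0}\|r_k\|>\|r_0\|/30\qquad\text{for every }k.
\]
In the limit, the method with the test solves this system in eight iterations, while the method without it never gains two digits.

\subsection{Burgers' equation}

Consider the viscous Burgers problem of \cite{CP}, with $n$ interior grid points and explicit Euler time stepping. The convective term is quadratic, so the Jacobian at the steady state $0$ is a positive multiple of $L=\operatorname{tridiag}(-1,2,-1)$. Its condition number is $\kappa=\cot^2(\pi/(2n+2))$. For every time step, the linearized Euler map has spectral radius at least $(\kappa-1)/(\kappa+1)$, which means at least of order $n^2$ steps per digit. By Corollary~\ref{cor:nonlinear}(c), restarted robust \BC{} with $N=2$, $\tau=1/2$, and a time step polynomially small in $1/n$ converges locally with $O(n)$ iterations per digit.

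\subsection{A steady state with many unstable modes}

Let $F(x)=Lx-\lambda x+x^3$, with the cube taken entrywise and $\lambda$ not an eigenvalue of $L$. This is a discrete Allen--Cahn equation, for which we again use explicit Euler. The steady state $0$ has one unstable mode for each eigenvalue of $L$ below $\lambda$, so any number up to $n$ can occur. Corollary~\ref{cor:nonlinear}(a) applies with $N=2$ in every case. Along almost every direction, for a small enough time step and a close enough start, a prescribed residual reduction takes at most twice as many iterations as MINRES needs on the linearized problem.

\section{Conclusions}\label{sec:conclusions}

The rejection test of robust \BC{} was introduced to keep a least squares problem well conditioned. For small time steps it also determines which method is being run. On affine problems with $N\ge2$, and in the absence of breakdown, it removes every second column and leaves Orthomin($N$) in the limit. For symmetric positive definite problems this yields a square-root iteration bound with a polynomially small time step. For $N=2$, the same iteration without the test stalls in the limit, under the hypotheses of Theorem~\ref{thm:stall}.

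Several questions remain open. For indefinite problems we reach any prescribed tolerance for small enough $h$, but we do not prove convergence as $k\to\infty$ at fixed $h$. The nonlinear neighborhoods depend on $h$ and are not quantified, and the stalling theorem covers only $N=2$. Finally, the accepted columns are differences of relative size $O(h)$. In floating point arithmetic, cancellation will therefore limit how small a time step can usefully be taken.

\end{document}
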